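\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\mq}{\mathcal{Q}}
\newcommand{\Ub}{\bar{\Upsilon}}

\title{Sharp inhomogeneity thresholds for a collapsed Gibbs sampler with three or more crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Zhong gave conditions on the missingness pattern under which a collapsed Gibbs sampler for two crossed random effects has bounded relaxation time. We determine how far these conditions extend to $K\geq 3$ factors. We consider Gaussian models with known variances and independently missing cells, with polynomially many levels and observations per level. The expected counts in every two-way table are assumed to vary by at most a factor $\Upsilon$. For $K=3$, the worst-case relaxation time is of order $\Upsilon^2$. For $K\geq 4$, it is bounded if and only if
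\[
\Upsilon<\Upsilon_K:=\sqrt{\lfloor K^2/4\rfloor\big/\lfloor (K-2)^2/4\rfloor}.
\]
For fixed $K$, it is of order $(\Upsilon_K-\Upsilon)^{-1}$ below this threshold and polynomial in the problem size above it. If the levels are also almost balanced in expectation, the threshold is $\lfloor K/2\rfloor/(\lfloor K/2\rfloor-1)$. The lower bounds come from explicit designs.
\end{abstract}

\section{Introduction}\label{Sect.1}

In this paper, we ask how uneven the missingness pattern of a crossed design can be before the collapsed Gibbs sampler stops being scalable. Ghosh and Zhong \cite{GZ} gave sufficient conditions for two factors and left open the case of more factors. We impose their conditions on every pair of factors and find exactly when the conclusion survives. With three factors it always does. With four or more it does only below an explicit level of inhomogeneity (see Sect.~\ref{Sect.1.4}).

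\subsection{Crossed random effects models}\label{Sect.1.1}

Write $[n]=\{1,\dots,n\}$. For a cell $\bi=(i_1,\dots,i_K)\in[I_1]\times\cdots\times[I_K]$, the model is
\begin{equation}
Y_{\bi}=a^{(0)}+a^{(1)}_{i_1}+\cdots+a^{(K)}_{i_K}+e_{\bi}.
\end{equation}
The effects $a^{(k)}_i\sim\mathcal N(0,\sigma_k^2)$ and the errors $e_{\bi}\sim\mathcal N(0,\sigma_E^2)$ are independent, and $a^{(0)}$ has a flat prior. The variances are known, positive and independent of the problem size. We put $\lambda_k=\sigma_E^2/\sigma_k^2$.

Papaspiliopoulos, Roberts and Zanella \cite{PRZ} introduced the collapsed Gibbs sampler for this model. They showed that it gives independent draws when all cells have equal counts, and they found its rate for two factors with balanced levels. Ghosh, Hastie and Owen \cite{GHO} analysed backfitting for two factors with randomly missing cells. Under that mechanism, and for a range of growth rates of $I_1$ and $I_2$, Ghosh and Zhong \cite{GZ} proved that the sampler has bounded relaxation time in two cases. In the first, the observation probabilities vary by at most a factor $1.52$. In the second, they vary by any fixed factor, but the levels are almost balanced in expectation.

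For $K\geq3$, the closest work we know is that of Pandolfi, Papaspiliopoulos and Zanella \cite{PPZ}, who study the posterior precision matrix in connection with conjugate gradients (see also \cite{KS}). They show that connectivity of each pair of factors is necessary but not sufficient for good conditioning. They also give a sufficient condition in terms of the second eigenvalues of the bipartite graphs formed by pairs of factors. In additive regression, the obstruction that arises with several factors is called concurvity \cite{BHT,DBS}.

\subsection{Missingness mechanism}\label{Sect.1.2}

Let $Z_{\bi}=1$ if $Y_{\bi}$ is observed and $Z_{\bi}=0$ otherwise. The $Z_{\bi}$ are independent Bernoulli variables with means $p_{\bi}$, and the sampler is run conditionally on them. As in \cite{GHO,GZ}, a parameter $S\to\infty$ indexes the problem size, and
\begin{equation}\label{scaling}
I_k=\lceil S^{\rho_k}\rceil,\qquad \rho_1,\dots,\rho_K\in(0,1),\qquad \rho_1+\cdots+\rho_K>1.
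\end{equation}
The number $K$ and the exponents are fixed, and \eqref{scaling} is assumed throughout. A \emph{mechanism} is a choice of $(p_{\bi})$ for every large $S$. ``With high probability'' means with probability tending to $1$ as $S\to\infty$.

The posterior precision matrix depends on $Z$ only through its two-way tables, so we place our assumption on the expectations of these tables. Let $p^{(k)}_i$ be the sum of $p_{\bi}$ over the cells with $i_k=i$. Let $p^{(kl)}_{ij}$ be the sum over the cells with $i_k=i$ and $i_l=j$. For a constant $\Upsilon\geq1$, we require that for all large $S$,
\begin{equation}\label{H}
\frac{S}{I_kI_l}\leq p^{(kl)}_{ij}\leq\frac{\Upsilon S}{I_kI_l}\qquad\text{for all } k\neq l,\ i\in[I_k],\ j\in[I_l].
\end{equation}
For $K=2$ this is the condition of \cite[Theorem 1.2]{GZ}. Following \cite[Theorem 1.3]{GZ}, we call a mechanism \emph{almost balanced} if $\max_ip^{(k)}_i/\min_ip^{(k)}_i\to1$ for every $k$.

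Condition \eqref{H} allows some combinations of three or more levels to be impossible. One could instead bound the ratio of the $p_{\bi}$ over all cells. That assumption is much stronger, and a standard comparison argument handles it (see the remark in Sect.~\ref{Sect.3.1}).

\subsection{Collapsed Gibbs sampling}\label{Sect.1.3}

The sampler of \cite{PRZ} targets the posterior of $(\boldsymbol a^{(1)},\dots,\boldsymbol a^{(K)})$ with $a^{(0)}$ integrated out. One iteration draws $\boldsymbol a^{(1)},\dots,\boldsymbol a^{(K)}$ in turn from their conditional distributions under this target. Its cost is linear in the number of observations and parameters. The relaxation time $t_{rel}$ is the reciprocal of one minus the geometric rate of convergence. It depends on $Z$ but not on the responses.

\subsection{Main results}\label{Sect.1.4}

The first result concerns three factors. Every fixed inhomogeneity is allowed, at a quadratic price.

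\begin{theorem}\label{Thm1}
Let $K=3$ and $\Upsilon\geq1$. For every mechanism satisfying \eqref{H}, $t_{rel}\leq 864\,\Upsilon^2$ with high probability. For some mechanism satisfying \eqref{H}, $t_{rel}\geq\Upsilon^2/4608$ with high probability.
\end{theorem}

For $K\geq4$, put $m=\lfloor K/2\rfloor$, $m'=\lceil K/2\rceil$ and
\begin{equation}
\Upsilon_K=\sqrt{\frac{mm'}{(m-1)(m'-1)}},\qquad \Ub_K=\frac{m}{m-1}.
\end{equation}
Thus $1<\Upsilon_K\leq\Ub_K\leq2$. The symbols $c_K$ and $C_K$ denote positive constants that depend only on $K$. The second result shows that $\Upsilon_K$ is a sharp threshold.

\begin{theorem}\label{Thm2}
Let $K\geq4$, and consider mechanisms satisfying \eqref{H}.
\begin{enumerate}
\item[(a)] If $1\leq\Upsilon<\Upsilon_K$, then for every such mechanism $t_{rel}\leq C_K/(\Upsilon_K-\Upsilon)$ with high probability. For some such mechanism, $t_{rel}\geq c_K/(\Upsilon_K-\Upsilon)$ with high probability.
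\item[(b)] If $\Upsilon=\Upsilon_K$, then for some such mechanism $t_{rel}\to\infty$ in probability.
\item[(c)] If $\Upsilon>\Upsilon_K$, then for some such mechanism, with high probability,
\begin{equation}\label{slow}
t_{rel}\geq\frac{S}{128K^2\sum_k\lambda_kI_k}\asymp S^{1-\max_k\rho_k}.
\end{equation}
\end{enumerate}
\end{theorem}

The third result measures what balance adds. It leaves the threshold unchanged for even $K$. For odd $K$ it raises the threshold to that of $K-1$ factors.

\begin{theorem}\label{Thm3}
Let $K\geq4$, and consider almost balanced mechanisms satisfying \eqref{H}.
\begin{enumerate}
\item[(a)] If $1\leq\Upsilon<\Ub_K$, then for every such mechanism $t_{rel}\leq C_K/(\Ub_K-\Upsilon)^3$ with high probability.
\item[(b)] If $\Upsilon=\Ub_K$, then for some such mechanism $t_{rel}\to\infty$ in probability.
\item[(c)] If $\Upsilon>\Ub_K$, then for some such mechanism \eqref{slow} holds with high probability.
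\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{Thm1}--\ref{Thm3}]
The upper bounds follow from Theorems \ref{theo1}--\ref{theo3} and inequality \eqref{transfer} below. The lower bounds are proved in Sect.~\ref{Sect.4.2}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
$K$ & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Threshold & $\infty$ & $2$ & $\sqrt3$ & $3/2$ & $\sqrt2$ & $4/3$\\
Threshold when almost balanced & $\infty$ & $2$ & $2$ & $3/2$ & $3/2$ & $4/3$\\
Pairwise bound $K/(K-2)$ & $3$ & $2$ & $5/3$ & $3/2$ & $7/5$ & $4/3$
\end{tabular}
\caption{Thresholds for $\Upsilon$ in condition \eqref{H}.}
\end{table}

Under \eqref{H}, the result of \cite{GZ} with the constant $1.52$ therefore extends to five factors and fails for six. Their result allowing arbitrary inhomogeneity under almost balancedness extends to three factors and fails for four. The four-factor example is easy to describe. Split the levels of each factor into two halves, and observe only cells with exactly two of their four levels in the first halves. The entries of each expected two-way table then differ by a factor of about $2$, but the data cannot detect a common shift of the four first halves.

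It is useful to compare the thresholds with what follows from treating pairs separately. Under \eqref{H}, Hopf's inequality \cite{Hopf} bounds the correlation between functions of two different factors by $(\Upsilon-1)/(\Upsilon+1)$. Summing over pairs gives bounded relaxation time for $\Upsilon<K/(K-2)$. For even $K$ this reaches the threshold, as our examples show. For odd $K$ it falls short, and for $K=3$ it stops at $\Upsilon=3$. Our proofs instead use the fact that the two-way tables are margins of one array. For three factors we construct two measures on cells that share two of their margins. For more factors we use an integrality inequality, which accounts for the dependence on parity.

Sect.~\ref{Sect.2} relates the relaxation time to the normalised precision matrix. Sect.~\ref{Sect.3} proves the upper bounds, and Sect.~\ref{Sect.4} constructs the slow designs. Sect.~\ref{Sect.5} discusses what remains open. Two auxiliary proofs are in Appendix~\ref{App}.

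\section{Relaxation time and precision matrix}\label{Sect.2}

Let $f=(f_1,\dots,f_K)$ with $f_k\in\mathbb R^{I_k}$. Provided that some cell is observed, the target of the sampler is Gaussian with precision matrix $Q/\sigma_E^2$, where
\begin{equation}\label{Qform}
f^{\tran}Qf=\mq(f):=\min_{c\in\mathbb R}\sum_{\bi}Z_{\bi}\Bigl(c+\sum_kf_k(i_k)\Bigr)^2+\sum_k\lambda_k\|f_k\|_2^2.
\end{equation}
Let $D$ be the block diagonal part of $Q$, and let $\mq_k(f_k)$ be the quadratic form of its $k$th block. Write
\[
\bar Q=D^{-1/2}QD^{-1/2}=I+L+L^{\tran},
\]
with $L$ strictly block lower triangular. Let $0<\gamma_1\leq\gamma_2\leq\cdots$ be the eigenvalues of $\bar Q$. In particular, $\gamma_1=\min_{f\neq0}\mq(f)/\sum_k\mq_k(f_k)$.

By \cite[Theorem 1]{RS}, the rate of a deterministic-scan Gibbs sampler on a Gaussian target is the spectral radius of its autoregression matrix. Here that matrix is similar to $M=-(I+L)^{-1}L^{\tran}$, so $t_{rel}=1/(1-\rho(M))\geq1$.

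\begin{proposition}\label{prop:GS}
We have $t_{rel}\leq2K^2/\gamma_1$. If $\gamma_2\geq1/2$, then also $t_{rel}\geq1/(64K^2\gamma_1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App.1}.
\end{proof}

\section{Analysis of the two-way tables}\label{Sect.3}

Let $S_0=\sum_{\bi}p_{\bi}$, which lies in $[S,\Upsilon S]$ under \eqref{H}. Let $X=(X_1,\dots,X_K)$ be a random cell with law $\mu=p/S_0$. From now on, unless stated otherwise, $\E$ and $\Var$ refer to $\mu$, and $f_k$ also stands for the random variable $f_k(X_k)$. Define
\begin{equation}
\gamma(\mu)=\min_f\frac{\Var(f_1+\cdots+f_K)}{\Var f_1+\cdots+\Var f_K}\in[0,1],
\end{equation}
where the $f_k$ are not all constant. This is the variance of the smallest additive principal component in the sense of \cite{DBS}. The following three bounds are deterministic.

\begin{theorem}\label{theo1}
If $K=3$ and \eqref{H} holds, then $\gamma(\mu)\geq1/(24\Upsilon^2)$.
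\end{theorem}

\begin{theorem}\label{theo2}
If $K\geq4$ and \eqref{H} holds with $\Upsilon<\Upsilon_K$, then $\gamma(\mu)\geq c_K(\Upsilon_K-\Upsilon)$.
\end{theorem}

\begin{theorem}\label{theo3}
If $K\geq4$, the mechanism is almost balanced, and \eqref{H} holds with $\Upsilon<\Ub_K$, then $\gamma(\mu)\geq c_K(\Ub_K-\Upsilon)^3$ for all large $S$.
\end{theorem}

They are proved in Sect.~\ref{Sect.3.2}--\ref{Sect.3.4}. Auxiliary symbols introduced within a proof are local to it.

\subsection{Preparatory results}\label{Sect.3.1}

The first lemma passes from $\mu$ to the observed design.

\begin{lemma}\label{lem:transfer}
Assume \eqref{H} and fix $\eta\in(0,1]$. With high probability, every $f$ with $\Var(\sum_kf_k)\geq\eta\sum_k\Var f_k$ satisfies $\mq(f)\geq\frac\eta2\sum_k\mq_k(f_k)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App.2}.
\end{proof}

Together with Proposition \ref{prop:GS}, this shows that if $\gamma(\mu)\geq\eta$ for all large $S$, then
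\begin{equation}\label{transfer}
t_{rel}\leq4K^2/\eta\quad\text{with high probability.}
\end{equation}

\begin{remark}
Suppose that all the $p_{\bi}$ are within a factor $\Upsilon$ of each other, as happens under \eqref{H} when $K=2$. Then $\alpha\nu\leq\mu\leq\Upsilon\alpha\nu$ for the uniform law $\nu$ and some $\alpha>0$. Hence
\[
\Var\Bigl(\sum_kf_k\Bigr)\geq\alpha\Var_\nu\Bigl(\sum_kf_k\Bigr)=\alpha\sum_k\Var_\nu f_k\geq\Upsilon^{-1}\sum_k\Var f_k.
\]
Comparisons of this kind are standard for additive models \cite{Stone}. They are unavailable under \eqref{H} for $K\geq3$, because $\mu$ may vanish on many cells.
\end{remark}

Now fix a factor $k$ and two of its levels $j_0,j_1$. We use the subscripts $0$ and $1$ for conditioning on $X_k=j_0$ and $X_k=j_1$. By \eqref{H}, for every $l\neq k$ and $j\in[I_l]$,
\begin{equation}\label{ratio}
c\leq\frac{\Prob_0(X_l=j)}{\Prob_1(X_l=j)}\leq\Upsilon^2c,\qquad\text{where } c=\frac{p^{(k)}_{j_1}}{\Upsilon p^{(k)}_{j_0}}\in[\Upsilon^{-2},1].
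\end{equation}
Note that $c$ does not depend on $l$. A \emph{test sum} is a random variable $U=\sum_{l\neq k}U_l$ in which each $U_l$ is a function of $X_l$ with values in $[0,1]$.

If $f_1+\cdots+f_K=0$, then passing between the two extreme levels of the widest $f_k$ changes a suitable test sum by exactly $1$. The next lemma is a stable form of this observation.

\begin{lemma}\label{lem:test}
Let $K\geq4$ and assume \eqref{H} with $\Upsilon\leq2$. Let $\epsilon\in(0,1]$ and $\Lambda\geq1$. Suppose that for all $k,j_0,j_1$ and all test sums $U$,
\begin{equation}\label{test}
\E_0U-\E_1U\leq1-\epsilon+\Lambda\Var_1U.
\end{equation}
Then $\gamma(\mu)\geq\epsilon/(5000K^6\Lambda^2)$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(\mu)$. We may assume that $\gamma\leq1/(512K^3\Lambda)$, since otherwise there is nothing to prove. Take a minimiser $f$ with $\E f_l=0$ for all $l$, scaled so that $\max_l(\max f_l-\min f_l)=1$. Put $W=\sum_lf_l$. Then $|f_l|\leq1$ and $\E W^2\leq K\gamma$. The first-order condition for the minimum is $\E(W\mid X_k)=\gamma f_k$. Hence, for all $k,j_0,j_1$,
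\begin{equation}\label{eigen}
\sum_{l\neq k}(\E_0f_l-\E_1f_l)=(1-\gamma)\bigl(f_k(j_1)-f_k(j_0)\bigr).
\end{equation}

\paragraph{Step 1} The sum $W$ need not be small given an extreme level, so we penalise the levels at which it is large. Let $A=16K\Lambda$ and $e_l(j)=\E(W^2\mid X_l=j)$, and define
\[
\alpha_l=\max_j\{f_l(j)-Ae_l(j)\},\qquad\beta_l=\min_j\{f_l(j)+Ae_l(j)\}.
\]
Let $d$ be the largest of $0$ and the numbers $\alpha_l-\beta_l$. Projecting $f_l$ onto the interval $[\beta_l,\beta_l+d]$ gives a decomposition
\[
f_l=\beta_l+dU_l+r_l,\qquad U_l\in[0,1],\qquad|r_l|\leq Ae_l.
\]
By \eqref{ratio}, the law of $X_l$ given any level of another factor is at most $4$ times its unconditional law. Since $\E e_l=\E W^2$, for all $k$ and $j$ we obtain
\begin{equation}\label{zeta}
\E\Bigl(\sum_{l\neq k}|r_l|\Bigm|X_k=j\Bigr)\leq\zeta:=4AK\,\E W^2\leq64K^3\Lambda\gamma\leq\frac18.
\end{equation}
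Also $-1\leq\beta_l\leq\E(f_l+Ae_l)\leq\zeta$, so $|r_l|\leq|f_l-\beta_l|\leq2$.

\paragraph{Step 2} Apply \eqref{eigen} to a factor and levels with $f_k(j_1)-f_k(j_0)=1$. By \eqref{zeta}, this gives $1/2\leq Kd+2\zeta$. Therefore $d\geq1/(4K)$ and $Ad\geq4\Lambda$.

\paragraph{Step 3} Now choose $k$ with $\alpha_k-\beta_k=d$. Let $j_1$ attain the maximum defining $\alpha_k$, and let $j_0$ attain the minimum defining $\beta_k$. Put $e=e_k(j_1)$ and $U=\sum_{l\neq k}U_l$. Then $f_k(j_1)-f_k(j_0)\geq d+Ae$, so \eqref{eigen} and \eqref{zeta} give
\[
\E_0U-\E_1U\geq(1-\gamma)\Bigl(1+\frac{Ae}{d}\Bigr)-\frac{2\zeta}{d}\geq1-\gamma+\frac{2\Lambda e}{d^2}-8K\zeta.
\]
Under $\Prob_1$, the variable $dU$ differs from $W-\sum_{l\neq k}r_l$ by a constant. Hence
\[
\Var_1U\leq\frac{2e+4K\zeta}{d^2}\leq\frac{2e}{d^2}+64K^3\zeta.
\]
On substituting both estimates into \eqref{test}, the terms in $e$ cancel. What remains is
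\[
\epsilon\leq\gamma+(8K+64K^3\Lambda)\zeta\leq5000K^6\Lambda^2\gamma.\qedhere
\]
\end{proof}

\subsection{Three factors}\label{Sect.3.2}

\begin{proof}[Proof of Theorem \ref{theo1}]
We construct two probability measures on cells that have the same second and third margins but different first margins. Comparing the means of $f_1+f_2+f_3$ under them isolates $f_1$. The main work is to bound their densities.

Write cells as $(x,y,z)$, and let $\nu_k$ be the uniform law on $[I_k]$. For a measure $\nu$, write $\nu(\phi)$ for the integral of $\phi$. Put $\omega=p/(\Upsilon S)$. By \eqref{H}, its two-way margins are
\[
\omega_{kl}=g_{kl}\cdot(\nu_k\otimes\nu_l),\qquad\Upsilon^{-1}\leq g_{kl}\leq1.
\]
Let $W=f_1(x)+f_2(y)+f_3(z)$. After adding a constant to $f_1$, we may assume that $\E W=0$.

\paragraph{Step 1} Fix $h\geq0$ on $[I_1]$ with $\nu_1(h)=1$. Define a Markov chain on $[I_2]$ as follows. From $y$, draw $x$ from $h\nu_1$, and then $z$ from $\omega(\cdot\mid x,y)$. Next draw a fresh $x'$ from $\nu_1$, and then $y'$ from $\omega(\cdot\mid x',z)$. The new state is $y'$.

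Start the chain from a stationary law $\phi\nu_2$, and let $\psi\nu_3$ be the resulting law of $z$. The cells $(x,y,z)$ and $(x',y',z)$ have the respective laws
\[
\omega^+=\frac{h(x)\phi(y)}{g_{12}(x,y)}\,\omega,\qquad\omega^-=\frac{\psi(z)}{g_{13}(x,z)}\,\omega.
\]
Both have second margin $\phi\nu_2$ and third margin $\psi\nu_3$. Their first margins are $h\nu_1$ and $\nu_1$. With $\tilde f=f_1-\nu_1(f_1)$, it follows that
\begin{equation}\label{flow}
\nu_1(h\tilde f)=\omega^+(W)-\omega^-(W).
\end{equation}

\paragraph{Step 2} We bound $\phi$ and $\psi$. Taking the second margin of $\omega^-$ gives
\[
\phi(y)\nu_2(y)\leq\Upsilon\sum_z\psi(z)\omega_{23}(y,z)\leq\Upsilon\nu_2(y).
\]
Thus $\phi\leq\Upsilon$, and so $\nu_2(\phi^2)\leq\Upsilon$. Taking the third margin of $\omega^+$ and using the Cauchy--Schwarz inequality gives
\[
\bigl(\psi(z)\nu_3(z)\bigr)^2\leq\Bigl(\sum_{x,y}\frac{\phi(y)\omega(x,y,z)}{g_{12}(x,y)}\Bigr)\Bigl(\sum_{x,y}\frac{h(x)^2\phi(y)\omega(x,y,z)}{g_{12}(x,y)}\Bigr).
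\]
The first factor on the right is at most $\Upsilon\sum_y\phi(y)\omega_{23}(y,z)\leq\Upsilon\nu_3(z)$. The second factor sums over $z$ to $\nu_1(h^2)$. Therefore $\nu_3(\psi^2)\leq\Upsilon\nu_1(h^2)$.

\paragraph{Step 3} Summing over the cells where $\omega>0$, we obtain
\begin{align*}
\sum\frac{(\omega^+)^2}{\omega}&=(\nu_1\otimes\nu_2)\Bigl(\frac{h^2\phi^2}{g_{12}}\Bigr)\leq\Upsilon^2\nu_1(h^2),\\
\sum\frac{(\omega^-)^2}{\omega}&=(\nu_1\otimes\nu_3)\Bigl(\frac{\psi^2}{g_{13}}\Bigr)\leq\Upsilon^2\nu_1(h^2).
\end{align*}
By \eqref{flow} and the Cauchy--Schwarz inequality,
\[
|\nu_1(h\tilde f)|\leq2\Upsilon\,\nu_1(h^2)^{1/2}\,\omega(W^2)^{1/2}.
\]
This inequality is homogeneous in $h$, so it holds for every $h\geq0$. Taking $h$ to be the positive part and then the negative part of $\tilde f$ gives $\nu_1(\tilde f^2)\leq8\Upsilon^2\omega(W^2)$.

The first margin of $\omega$ is at most $\nu_1$, so $\omega(\tilde f^2)\leq8\Upsilon^2\omega(W^2)$. Since $\omega$ is a multiple of $\mu$, we conclude that $\Var f_1\leq8\Upsilon^2\Var W$. The same bound holds for $f_2$ and $f_3$ by symmetry, and adding the three bounds completes the proof.
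\end{proof}

\subsection{Four or more factors}\label{Sect.3.3}

\begin{proof}[Proof of Theorem \ref{theo2}]
We verify \eqref{test}. Put $n=K-1$ and $q=(m-1)(m'-1)=\lfloor(n-1)^2/4\rfloor$, so that $\Upsilon_K^2-1=n/q$. Fix $k,j_0,j_1$ and a test sum $U$, and let
\[
x=\E_1U,\qquad t=\frac{x+1}{n}.
\]

\paragraph{Step 1} We claim that
\begin{equation}\label{integer}
\sum_{l\neq k}\E_1(U_l-t)_+\leq\frac{q+\Var_1U}{n}.
\end{equation}
If $t\geq1$, the left side is zero. If $t<1$, then $(u-t)_+\leq(1-t)u$ on $[0,1]$, so the left side is at most $(1-t)x=x(n-1-x)/n$. This proves the claim unless $x(n-1-x)>q$, which cannot happen for odd $n$. For even $n=2m$,
\begin{equation}\label{parity}
x(n-1-x)=q+(x-m+1)(m-x),
\end{equation}
so only the case $n=2m$ and $m-1<x<m$ remains.

In this case $1/n\leq t\leq1-1/n$, because $m\geq2$. Checking $u\leq t$ and $u\geq t$ separately gives
\begin{equation}\label{sharper}
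(u-t)_+\leq(1-t)u-\frac{u(1-u)}{n}\qquad\text{for } u\in[0,1].
\end{equation}
Given the $U_l$, let $B$ be a sum of independent Bernoulli variables with means $U_l$. Since $B$ is an integer, $(B-m+1)(B-m)\geq0$. (This is the inequality behind the hypermetric inequalities \cite{DL}.) Taking its conditional expectation, we get
\[
\sum_{l\neq k}U_l(1-U_l)\geq(U-m+1)(m-U).
\]
Under $\Prob_1$, the right side has mean $(x-m+1)(m-x)-\Var_1U$. Combining this with \eqref{sharper} and \eqref{parity} proves \eqref{integer}.

\paragraph{Step 2} By \eqref{ratio}, for each $l\neq k$,
\begin{align*}
\E_0(U_l-t)&\leq c\bigl\{\Upsilon^2\E_1(U_l-t)_+-\E_1(t-U_l)_+\bigr\}\\
&=c\bigl\{\E_1(U_l-t)+(\Upsilon^2-1)\E_1(U_l-t)_+\bigr\}.
\end{align*}
Summing over $l$ and using $nt=\E_1U+1$ and \eqref{integer}, we obtain
\[
\E_0U-\E_1U-1\leq-c\,\frac{\Upsilon_K^2-\Upsilon^2}{\Upsilon_K^2-1}+c\,\frac{\Upsilon^2-1}{n}\Var_1U.
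\]
Recall that $\Upsilon^{-2}\leq c\leq1$, $\Upsilon<\Upsilon_K\leq2$ and $n\geq3$. The first term on the right is therefore at most $-(\Upsilon_K-\Upsilon)/3$, and the second is at most $\Var_1U$. So \eqref{test} holds with $\epsilon=(\Upsilon_K-\Upsilon)/3$ and $\Lambda=1$, and Lemma \ref{lem:test} applies.
\end{proof}

\subsection{Almost balanced levels}\label{Sect.3.4}

\begin{proof}[Proof of Theorem \ref{theo3}]
Balance determines the constant $c$ in \eqref{ratio}, which now tends to $1/\Upsilon$ uniformly. For large $S$, the ratios in \eqref{ratio} therefore lie in $[1/\Upsilon',\Upsilon']$, where $\Upsilon'=(\Upsilon+\Ub_K)/2$. Put $\vartheta=m(1-1/\Upsilon')$ and $\epsilon=(\Ub_K-\Upsilon)/8$. Then
\[
1-\vartheta=\frac{m(\Ub_K-\Upsilon')}{\Upsilon'\Ub_K}\geq2\epsilon,\qquad\Upsilon'-1\leq\frac{\vartheta}{m-1}.
\]

\paragraph{Step 1} Fix $k,j_0,j_1$ and a test sum $U$. If $K$ is even, add a term that is identically zero, so that $U$ always has $2m$ terms. Let $\varrho_l$ be the ratio in \eqref{ratio}, viewed as a function of $X_l$. For any $t\in[0,1]$, we have $\E_0U_l-\E_1U_l=\E_1[(\varrho_l-1)(U_l-t)]$. It follows that
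\[
\E_0U-\E_1U\leq\vartheta\,\E_1G,\qquad G=\sum_l\Bigl\{\frac{(U_l-t)_+}{m-1}+\frac{(t-U_l)_+}{m}\Bigr\}.
\]

\paragraph{Step 2} Let $x=\E_1U$. We choose $t$ so that $\E_1G\leq1+\sqrt{\Var_1U}$. If $x\leq m-1$, take $t=0$, which gives $\E_1G=x/(m-1)\leq1$. If $x\geq m$, take $t=1$, which gives $\E_1G=(2m-x)/m\leq1$.

Otherwise take $t=x-m+1$. If at most $m-1$ of the $U_l$ exceed $t$, then $\sum_l(U_l-t)_+\leq(m-1)(1-t)$. If at least $m$ do, then $\sum_l(U_l-t)_+\leq U-mt$. In both cases,
\[
\sum_l(U_l-t)_+\leq(m-1)(1-t)+(U-x)_+.
\]
Since
\[
G=\frac{2m-1}{m(m-1)}\sum_l(U_l-t)_++\frac{2mt-U}{m},
\]
we obtain
\[
\E_1G\leq1+\frac{2m-1}{m(m-1)}\E_1(U-x)_+\leq1+\frac34\E_1|U-x|\leq1+\sqrt{\Var_1U}.
\]

The two steps give
\[
\E_0U-\E_1U\leq1-2\epsilon+\sqrt{\Var_1U}\leq1-\epsilon+\epsilon^{-1}\Var_1U.
\]
Lemma \ref{lem:test} with $\Lambda=1/\epsilon$ completes the proof.
\end{proof}

\section{Slowly mixing designs}\label{Sect.4}

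\subsection{Construction}\label{Sect.4.1}

All the lower bounds come from one family of mechanisms, in which the class labels of the levels have a constant or nearly constant sum. Random vectors with a constant sum are known as joint mixes \cite{WW}.

Let $K\geq3$, $m=\lfloor K/2\rfloor$ and $m'=\lceil K/2\rceil$. Fix $\delta\in[0,1/2]$, with $\delta>0$ if $K=3$. Also fix $\theta_0,\theta_1>0$ with $\theta_0+\theta_1=1$. Split $[I_k]$ into a class $A_k^1$ of size $\lfloor\theta_1I_k\rfloor$ and its complement $A_k^0$. Let $s_k$ be the indicator of $A_k^1$.

Let $\pi$ be the exchangeable law on $\{0,1\}^K$ under which the number $H$ of ones equals $m$ with probability $1-\delta$, and equals each of $m\pm1$ with probability $\delta/2$. For $S_0$ a constant multiple of $S$, define
\begin{equation}\label{design}
p_{\bi}=\frac{S_0\,\pi\bigl(s_1(i_1),\dots,s_K(i_K)\bigr)}{\prod_k|A_k^{s_k(i_k)}|}.
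\end{equation}
By \eqref{scaling}, $p_{\bi}\leq1$ for large $S$. Under $\mu$, the vector of classes has law $\pi$. Given this vector, the $X_k$ are independent and uniform on their classes.

Since $\E H=m$ and $\Var H=\delta$, the two-way margins of $\pi$ are
\begin{equation}\label{pairs}
\pi_{11}=\frac{m(m-1)+\delta}{K(K-1)},\quad\pi_{00}=\frac{m'(m'-1)+\delta}{K(K-1)},\quad\pi_{01}=\pi_{10}=\frac{mm'-\delta}{K(K-1)}.
\end{equation}
Each $s_k$ has variance $mm'/K^2$. Two different $s_k$ have covariance $-\beta$, where
\begin{equation}\label{beta}
\beta=\pi_{01}^2-\pi_{00}\pi_{11}=\frac{mm'/K-\delta}{K(K-1)}>0,
\end{equation}
because $mm'/K\geq2/3$. For $a,b\in\{0,1\}$, put $g_{ab}=\pi_{ab}/(\theta_a\theta_b)$.

\begin{proposition}\label{prop:slow}
If $\max g/\min g<\Upsilon$, then $S_0/S$ can be chosen so that the mechanism \eqref{design} satisfies \eqref{H} and, with high probability,
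\[
t_{rel}\geq\frac{1}{64K^2\bigl(3\delta+2\sum_k\lambda_kI_k/S\bigr)}.
\]
\end{proposition}

\begin{proof}
For $i\in A_k^a$ and $j\in A_l^b$, we have $p^{(kl)}_{ij}=(1+o(1))S_0g_{ab}/(I_kI_l)$. So \eqref{H} holds if $1/\min g<S_0/S<\Upsilon/\max g$. By Proposition \ref{prop:GS}, it remains to bound $\gamma_1$ from above and $\gamma_2$ from below.

\paragraph{Step 1} The number of observations with class vector $s$ is a sum of independent Bernoulli variables with total mean $S_0\pi(s)$. Divided by $S_0$, it converges in probability to $\pi(s)$. It is zero if $\pi(s)=0$.

Take $f_k=s_k$. With $c=-m$, the first sum in \eqref{Qform} counts the observations with $H\neq m$. Hence, with high probability,
\[
\mq(f)\leq\frac32\delta S_0+\sum_k\lambda_kI_k,\qquad\sum_k\mq_k(f_k)\geq(1-o(1))\frac{mm'}{K}S_0\geq\frac{S_0}{2}.
\]
Since $S_0\geq S$, this gives $\gamma_1\leq3\delta+2\sum_k\lambda_kI_k/S$.

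\paragraph{Step 2} Write a general $f_k$ as a constant plus $\alpha_ks_k+u_k$, where $u_k$ has mean zero on each class. The $u_k$ are uncorrelated with each other and with all the $s_l$. Therefore
\[
\Var\Bigl(\sum_kf_k\Bigr)=\sum_k\Var f_k+\beta\sum_k\alpha_k^2-\beta\Bigl(\sum_k\alpha_k\Bigr)^2.
\]
On the hyperplane $\sum_k\alpha_k=0$, this is at least $\sum_k\Var f_k$. Lemma \ref{lem:transfer} with $\eta=1$ and the Courant--Fischer theorem give $\gamma_2\geq1/2$ with high probability.
\end{proof}

Proposition \ref{prop:slow} gives \eqref{slow} when $\delta=0$. For fixed $\delta>0$, it gives
\begin{equation}\label{deltabound}
t_{rel}\geq\frac1{256K^2\delta}\quad\text{with high probability.}
\end{equation}

\subsection{Choice of the parameters}\label{Sect.4.2}

\begin{proof}[Proof of the lower bounds in Theorems \ref{Thm1} and \ref{Thm2}]
Choose $\theta_1/\theta_0=\sqrt{\pi_{11}/\pi_{00}}$. Then $g_{00}=g_{11}$, and by \eqref{pairs} and \eqref{beta},
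\[
\frac{\max g}{\min g}=\frac{\pi_{01}}{\sqrt{\pi_{00}\pi_{11}}}=\frac{mm'-\delta}{\sqrt{(m(m-1)+\delta)(m'(m'-1)+\delta)}}=:R(\delta).
\]

For $K=3$, we have $R(\delta)<\sqrt{2/\delta}$. If $\Upsilon\geq2$, take $\delta=2/\Upsilon^2$ in \eqref{deltabound}. This gives $t_{rel}\geq\Upsilon^2/4608$. If $\Upsilon<2$, the claimed bound is below $1$, and the constant mechanism $p_{\bi}=S/\prod_kI_k$ will do.

For $K\geq4$, we have $R(0)=\Upsilon_K$, so $\delta=0$ proves part (c) of Theorem \ref{Thm2}. For $\delta>0$,
\[
R(\delta)\leq\Upsilon_K\Bigl(1-\frac{\delta}{mm'}\Bigr)<\Upsilon_K-\frac{\delta}{K^2}.
\]
For part (a), take $\delta=K^2(\Upsilon_K-\Upsilon)$ if this is at most $1/2$. Then \eqref{deltabound} gives $t_{rel}\geq1/(256K^4(\Upsilon_K-\Upsilon))$. Otherwise this bound is below $1$, and the constant mechanism will do.

For part (b), note that $R(1/j)<\Upsilon_K$ for every integer $j\geq2$. Choose an increasing sequence $S_j\to\infty$ such that, for $S\geq S_j$, the mechanism with $\delta=1/j$ satisfies \eqref{H} and has $t_{rel}\geq j/(256K^2)$ with probability at least $1-1/j$. Use this mechanism for $S_j\leq S<S_{j+1}$.
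\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{Thm3}]
Choose $\theta_1=m/K$. Then $p^{(k)}_i=(1+o(1))S_0/I_k$ uniformly in $i$, so the mechanism is almost balanced. By \eqref{pairs},
\[
\frac{K-1}{K}\,(g_{11},g_{00},g_{01})=\Bigl(1-\frac{m-\delta}{m^2},\ 1-\frac{m'-\delta}{m'^2},\ 1-\frac{\delta}{mm'}\Bigr).
\]
These three numbers lie in $[1-1/m,1]$, and they lie in its interior when $\delta>0$. Thus $\max g/\min g\leq\Ub_K$, with strict inequality when $\delta>0$. Part (c) follows by taking $\delta=0$. Part (b) follows from the same diagonal argument as above, with $S_j$ also so large that $\max_ip^{(k)}_i\leq(1+1/j)\min_ip^{(k)}_i$ for all $k$ and $S\geq S_j$.
\end{proof}

\begin{remark}
When all the $\rho_k$ equal $\rho$, the order $S^{1-\rho}$ in \eqref{slow} is the largest possible under \eqref{H}. Indeed, by \eqref{bernstein} below, with high probability every level of factor $k$ has at most $2\Upsilon S/I_k$ observations. Then $\gamma_1\geq\min_k\lambda_k/(\lambda_k+2\Upsilon S/I_k)$, so $t_{rel}=O(S^{1-\rho})$. The same order is the lower bound that \cite[Theorem 3]{PRZ} gives for the sampler without collapsing on designs with balanced levels.
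\end{remark}

\section{Conclusions and discussions}\label{Sect.5}

We have found the exact range of $\Upsilon$ for which the two-way condition \eqref{H} guarantees bounded relaxation time, for every fixed $K\geq3$ and with or without almost balanced levels. The answer does not depend on the variances or on the exponents in \eqref{scaling}. Both thresholds are $1+2/K+O(K^{-2})$ for large $K$. With many factors, the two-way tables must therefore be nearly flat before their ranges alone can guarantee scalability. These are worst-case statements, and a particular mechanism above the threshold may still mix quickly.

The dependence on $\Upsilon$ is sharp up to constants in Theorems \ref{Thm1} and \ref{Thm2}(a). We do not claim this for the exponent $3$ in Theorem \ref{Thm3}(a). For even $K$, Theorem \ref{Thm2}(a) already improves that exponent to $1$, and we leave the odd case open. We have not optimised the dependence of the constants on $K$. Unknown variances, and designs with a bounded expected number of observations per level, are not covered.

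\appendix
\section{Some proofs}\label{App}

\subsection{Proof of Proposition~\ref{prop:GS}}\label{App.1}

The matrix $\bar Q$ is positive definite with identity diagonal blocks, so each of its blocks has norm at most $1$. As $L$ is a sum of $K-1$ block subdiagonals, $\|L\|_2\leq K-1$.

The upper bound is a quantitative form of the classical convergence proof for Gauss--Seidel iteration \cite{Reich}. Let $Mx=zx$ for a complex unit vector $x$, and put $\xi=x^*Lx$. Then $z(1+\xi)=-\bar\xi$ and $1+2\operatorname{Re}\xi=x^*\bar Qx>0$. Hence
\[
1-|z|^2=\frac{x^*\bar Qx}{|1+\xi|^2}\geq\frac{\gamma_1}{K^2},
\]
and so $1-|z|\geq\gamma_1/(2K^2)$.

For the lower bound, we may assume that $\gamma_1<1/(64K^2)$, because $t_{rel}\geq1$. Let $J=(L-L^{\tran})/2$ and
\[
F(\epsilon)=\bar Q-\epsilon(I+L)=\Bigl(1-\frac\epsilon2\Bigr)\bar Q-\frac\epsilon2I-\epsilon J.
\]
Since $\det(I+L)=1$, we have $\det F(\epsilon)=\det((1-\epsilon)I-M)$. This is positive at $\epsilon=0$.

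Now take $\epsilon=4\gamma_1<1/3$. In an orthonormal eigenbasis of $\bar Q$,
\[
F(\epsilon)=\begin{pmatrix}s&\epsilon w^{\tran}\\-\epsilon w&F'\end{pmatrix},\qquad s\leq\gamma_1-\frac\epsilon2,\qquad\|w\|_2\leq K.
\]
As $\gamma_2\geq1/2$, the symmetric part of $F'$ is at least $I/4$. Thus $\det F'>0$ and $\|F'^{-1}\|_2\leq4$. The Schur complement satisfies
\[
s+\epsilon^2w^{\tran}F'^{-1}w\leq-\gamma_1+64K^2\gamma_1^2<0,
\]
so $\det F(4\gamma_1)<0$. By continuity, $M$ has a real eigenvalue in $(1-4\gamma_1,1)$. Hence $t_{rel}\geq1/(4\gamma_1)$.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{App.2}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. It states that if $T_{\bi}$ are independent symmetric $d\times d$ random matrices with mean zero, $\|T_{\bi}\|_2\leq b$, and $\|\sum_{\bi}\E T_{\bi}^2\|_2\leq v$, then
\[
\Prob\Bigl(\Bigl\|\sum_{\bi}T_{\bi}\Bigr\|_2\geq\epsilon\Bigr)\leq2d\exp\Bigl(-\frac{\epsilon^2/2}{v+b\epsilon/3}\Bigr).
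\]

Take $d=\sum_kI_k$. Let $u_{\bi}\in\mathbb R^d$ have the entry $(p^{(k)}_{i_k})^{-1/2}$ at level $i_k$ of each factor $k$, and zeros elsewhere. Put $T_{\bi}=(Z_{\bi}-p_{\bi})u_{\bi}u_{\bi}^{\tran}$. By \eqref{H}, $p^{(k)}_i\geq S/I_k$, so $\|u_{\bi}\|_2^2\leq b:=d/S$. The Cauchy--Schwarz inequality gives $\|\sum_{\bi}p_{\bi}u_{\bi}u_{\bi}^{\tran}\|_2\leq K$, so we may take $v=Kb$.

By \eqref{scaling}, $b$ decays polynomially in $S$. Hence $\|\sum_{\bi}T_{\bi}\|_2\leq\epsilon:=\eta/4$ with high probability. Evaluating this quadratic form at the vector with entries $(p^{(k)}_i)^{1/2}f_k(i)$ gives, for all $f$,
\begin{equation}\label{bernstein}
\Bigl|\sum_{\bi}Z_{\bi}\Bigl(\sum_kf_k(i_k)\Bigr)^2-S_0\,\E\Bigl(\sum_kf_k\Bigr)^2\Bigr|\leq\epsilon S_0\sum_k\E f_k^2.
\end{equation}

Let $f$ satisfy the hypothesis of the lemma, and put $V=\sum_k\Var f_k$ and $P=\sum_k\lambda_k\|f_k\|_2^2$. The minimum in \eqref{Qform} is unchanged when the $f_k$ are centred under $\mu$. Apply \eqref{bernstein} to the centred functions, with $c$ added to the first of them. This gives
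\[
\mq(f)\geq S_0\min_c\{\eta V+c^2-\epsilon(V+c^2)\}+P=(\eta-\epsilon)S_0V+P.
\]
Applying \eqref{bernstein} to one centred function at a time gives
\[
\sum_k\mq_k(f_k)\leq(1+\epsilon)S_0V+P.
\]
The lemma follows, since $(\eta-\epsilon)/(1+\epsilon)\geq\eta/2$ and $\eta/2\leq1$.

\end{document}
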